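# Vast Volatility Matrix Estimation from High Frequency Data: A Localized Concentration Inequality and the Minimax Rate for Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Li and Yu (2012) proved a concentration inequality for each entry of a volatility matrix estimated from noisy, asynchronous prices. With $p$ assets and about $n$ trades per asset, it determines the variance of every portfolio of gross exposure $c$ to within $c^2n^{-1/6}\sqrt{\log p}$. Later work replaced $n^{-1/6}$ by $n^{-1/4}$, which is optimal for single entries. This paper constructs a positive semi-definite estimator whose error, simultaneously for all portfolios, is at most of order
$$c^{3/2}R^{1/4}\,n^{-1/4}\sqrt{\log p}+c^2n^{-1/3}(\log p)^{2/3},$$
where $R$ is the true variance of the portfolio. The inequality contains the optimal entrywise rate and is of smaller order for leveraged or well hedged portfolios. It needs no sparsity, factor structure or smoothness of the volatility. The same bound holds for the excess risk of the selected portfolio, and lower bounds match it up to universal constants when $p\gtrsim\sqrt n$. In that range the oracle risk can be attained asymptotically if and only if $c=o\{n^{1/6}/(\log p)^{1/3}\}$. The best entrywise bounds require $c=o\{n^{1/8}/(\log p)^{1/4}\}$.

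## 1 Introduction

The portfolio theory of Markowitz (1952) takes a covariance matrix as input, and its output is unstable when that matrix is large and estimated. Constraints on the weights reduce the instability (Jagannathan and Ma, 2003). Fan, Zhang and Yu (2012) quantified this effect: under a bound $c$ on gross exposure, the loss due to estimation is at most $2c^2$ times the largest entrywise error.

High-frequency data make the entrywise error small even over a short window, provided microstructure noise and asynchronous trading are handled. The main theorem of Fan, Li and Yu (2012) shows that the two-scale covariance estimator, computed on $n$ refresh times, has sub-Gaussian deviations on the scale $n^{-1/6}$. The resulting bound for portfolio risk is $c^2n^{-1/6}\sqrt{\log p}$.

That theorem has since been improved in several ways. Tao, Wang and Zhou (2013) obtained the scale $n^{-1/4}$ with a multi-scale estimator for synchronous data, and proved minimax lower bounds for sparse matrices. Fan and Kim (2018) reached the same scale with four moments of the noise. Shin, Kim and Fan (2023) covered heavier tails, jumps and asynchronous times. The scale $n^{-1/4}$ cannot be improved (Gloter and Jacod, 2001), and for fixed $p$ the efficient asymptotic variance is known (Bibinger et al., 2014). Cai et al. (2020) studied the minimum variance portfolio when the inverse matrix is sparse. Without such structure, the best bound for portfolio risk that we know of is $c^2n^{-1/4}\sqrt{\log p}$.

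An optimal bound for entries need not be optimal for portfolios. Fan, Liao and Shi (2015) observed that the entrywise route is crude for low-frequency data. For $\ell_1$-constrained regression with independent observations, bounds that improve with the size of the risk are known (Srebro, Sridharan and Tewari, 2010). They enlarge the admissible $\ell_1$ radius in the persistence problem of Greenshtein and Ritov (2004); see Bartlett, Mendelson and Neeman (2012). Microstructure noise changes the problem, because hedging removes the variance of a portfolio but does not remove its noise.

This paper finds the sharp inequality for noisy high-frequency data. We replace the entrywise concentration inequality by one that holds for all quadratic forms at once and shrinks with the true risk. We then show that it gives the minimax rate for both risk assessment and portfolio selection. The estimator uses a smoothing window that depends on the portfolio and on time.

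Several ingredients are borrowed. We start from two-scale estimation (Zhang, Mykland and Aït-Sahalia, 2005) applied to pre-averaged prices (Jacod et al., 2009), a combination due to Mykland, Zhang and Chen (2019). Portfolios are approximated by Maurey's sampling method (Pisier, 1981). Using that method at many levels of magnitude comes from work on restricted isometries (Rudelson and Vershynin, 2008; Bourgain, 2014; Haviv and Regev, 2016). Our forecasts resemble wavelet thresholding (Donoho and Johnstone, 1994), and the windows are reconciled in the spirit of Lepski (1990). The lower bound combines a sparse packing, as in Raskutti, Wainwright and Yu (2011), with the diagonalization used by Gloter and Jacod (2001).

Section 2 sets out the portfolio problem. Section 3 defines the estimator and states the results, and Section 4 concludes. The appendix contains the conditions and all proofs.

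## 2 Portfolio Optimization under an Exposure Constraint

### 2.1 The setting

The log-prices $X_t=(X_t^{(1)},\dots,X_t^{(p)})^T$ follow
$$dX_t=\mu_t\,dt+S_t^{1/2}\,dW_t,\qquad 0\le t\le1 .$$
The drifts and the spot variances $S_{t,ii}$ have known bounds, and we choose units in which these bounds are at most $1$. The process $S_t$ may be discontinuous, singular and dependent on $W$. Asset $i$ is observed at its own trading times as $X_t^{(i)}+\varepsilon_t^{(i)}$, with noise level at most $\eta$.

As in the concentration inequalities of Fan, Li and Yu (2012), the target is the integrated volatility matrix of the observation window. We write
$$\Sigma=\int_0^1S_t\,dt,\qquad R(w)=w^T\Sigma w,\qquad \hat R(w)=w^T\hat\Sigma w,$$
where $\hat\Sigma$ is an estimator. Forecasting $\Sigma$ for a later period is a separate problem.

### 2.2 Risk approximation by entrywise errors

For $c\ge1$, let $w_{opt}$ and $\hat w_{opt}$ minimize $R$ and $\hat R$, respectively, over
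$$\mathcal C_c=\{w:\ w^T\mathbf 1=1,\ \|w\|_1\le c\}.$$
Denote the oracle risk by $R_c=R(w_{opt})$. The usual analysis rests on
$$|\hat R(w)-R(w)|\le\|w\|_1^2\,|\hat\Sigma-\Sigma|_\infty,\tag{1}$$
where $|\cdot|_\infty$ is the largest absolute entry. This treats every portfolio as if its variance were of order $\|w\|_1^2$. But a single asset is always feasible, so $R_c\le1$ for every $c$. The portfolios that matter are therefore those for which (1) is least accurate.

## 3 Estimation of the Volatility Matrix

### 3.1 Synchronization by cell averages

Put $v_k=k/M$ and divide $(0,1]$ into cells $I_k=(v_k,v_{k+1}]$, $0\le k<M$. The integer $M\ge3$ is chosen so that each asset trades at least $\max\{1,M\eta^2\}$ times in each cell. Let $Y_k\in\mathbb R^p$ contain the averages of the observed log-prices in $I_k$, and set $Y_k=Y_0$ for $k<0$.

The number $M$ is the effective sample size. If $\eta$ is fixed and the gaps between trades are $O(1/n)$, one can take $M\asymp\sqrt n$. Under the sampling condition of Fan, Li and Yu (2012), this applies with $n$ the smallest number of pairwise refresh times.

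### 3.2 The estimator

Let $P_k$ be a forecast of the portfolio's log-price, computed from $Y_0,\dots,Y_k$. Consider the gain from using a forecast that is one cell more recent:
$$Q(w,P)=\sum_{k=2}^{M-1}\Big\{(w^TY_k-P_{k-2})^2-(w^TY_k-P_{k-1})^2\Big\}.\tag{2}$$
For $P_k=w^TY_k$, this is a two-scale estimator on pre-averaged prices. For any forecast, it equals $R(w)$ plus two martingale terms, apart from drift and end effects; see (13). One term is small when the forecast moves slowly. The other is small when the forecast stays close to the price. We balance them by smoothing small price movements and following large ones.

**Filters.** For a sequence $f$, let $(A_jf)_k=2^{-j}\sum_{l=0}^{2^j-1}f_{k-l}$. Put
$$h_j=2^j/M,\qquad G_j=h_j^{1/2}(A_{j-1}+A_j),\qquad H_j=h_j^{-1/2}(A_{j-1}-A_j),\qquad d^j=H_jY .$$
The filters commute and $A_0$ is the identity, so
$$f=A_J^2f+\sum_{j=1}^JG_jH_jf.\tag{3}$$

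**Clipping.** Fix an integer $0\le J\le J_*:=\lfloor\frac13\log_2M\rfloor$. It corresponds to the risk level $r_J=4^{-J}$. For $0\le\ell\le J$ put
$$K_\ell=(J-\ell+1)^2,\qquad\tau_\ell=2^{-\ell}K_\ell,$$
and let $T_\ell$ be the projection of $\mathbb R$ onto $[-\tau_\ell,\tau_\ell]$.

Let $\mathcal E=\{0,\pm e_1,\dots,\pm e_p\}$, where the $e_i$ are the coordinate vectors. For $y\in\mathbb R^p$ and a list $\theta\in\mathcal E^{4^\ell}$, define recursively
$$m_0(\theta,y)=\theta^Ty,\qquad m_\ell(\theta,y)=\frac14\sum_{i=1}^4\alpha_{\ell-1}(\theta^{[i]},y),\qquad\alpha_\ell=T_\ell(m_\ell),$$
where $\theta^{[1]},\dots,\theta^{[4]}$ are the four quarters of the list.

For $\|w\|_1\le1$, let $E_w$ denote the average over lists with independent entries, equal to $\mathrm{sign}(w_i)e_i$ with probability $|w_i|$ and to $0$ with the remaining probability. Each entry has mean $w$. The operation $E_w$ is a finite weighted sum over $\theta$, with the data held fixed. Define
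$$P(w)=w^TY-\sum_{j=1}^JG_j\,E_w\alpha_j(\theta,d^j),\qquad\hat R_J(w)=Q(w,P(w)),\tag{4}$$
where $\alpha_j(\theta,\cdot)$ is applied to each term of the sequence $d^j$.

**The matrix.** The statistic $\hat R_J$ is designed for portfolios with risk at most $r_J$. For a candidate matrix $\Gamma$, set
$$D(\Gamma)=\max_{0\le J\le J_*}\ \max_{\|w\|_1\le1}\ r_J^{-1/4}\min\Big\{|\hat R_J(w)-w^T\Gamma w|,\ (r_J-w^T\Gamma w)_+\Big\}.$$
Let $\hat\Sigma$ minimize $D$ over the positive semi-definite matrices with diagonal entries at most $1$. This set is compact and $D$ is jointly continuous in $\Gamma$ and the data, so a measurable minimizer exists. The estimator does not depend on the exposure bound, the oracle risk or a confidence level.

### 3.3 The concentration inequality

For $x\ge0$ write
$$\bar p=\max\{p,\log M,3\},\qquad\delta=\sqrt{\frac{x+\log\bar p}{M}}.$$
For vast matrices $\bar p=p$, as the rates quoted in the abstract assume. Throughout, $C$ and $\kappa$ are positive universal constants whose values may change.

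**Theorem 1.** *Under Conditions 1–3 of Section A.1, for every $x\ge0$, with probability at least $1-e^{-x}$,*
$$|\hat R(w)-R(w)|\le C\Big\{R(w)^{1/4}\|w\|_1^{3/2}\,\delta+\|w\|_1^2\,\delta^{4/3}\Big\}\quad\text{for all }w\in\mathbb R^p.\tag{5}$$

Take $w=e_i\pm e_j$ and recall that the entries of both matrices are bounded by $1$. This gives
$$\Pr\{\sqrt M\,|\hat\Sigma-\Sigma|_\infty>y\}\le\bar p\,e^{-\kappa y^2}\qquad\text{for all }y\ge0 .$$
Thus the entrywise inequality, on the optimal scale $M^{-1/2}\asymp n^{-1/4}$, is a special case. As $\delta\to0$, (5) is of smaller order than the resulting bound $\|w\|_1^2\delta$ in (1) whenever $R(w)=o(\|w\|_1^2)$.

### 3.4 Error rates for the selected portfolio

**Theorem 2.** *On the event in Theorem 1, for all $c\ge1$, each of*
$$R(\hat w_{opt})-R(w_{opt}),\qquad|R(\hat w_{opt})-\hat R(\hat w_{opt})|,\qquad|R(w_{opt})-\hat R(\hat w_{opt})|$$
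*is at most $C\{c^{3/2}R_c^{1/4}\delta+c^2\delta^{4/3}\}$.*

Since $R_c\le1$, all three quantities tend to zero when $c^{3/2}\delta\to0$. There is a gain even without short sales: for $c=1$, the rate moves from $\delta$ to $\delta^{4/3}$ as the oracle risk decreases.

### 3.5 Optimality

Both theorems are sharp already in a simple submodel. Let every asset be observed at the times $l/n$, $1\le l\le n$, with independent $N(0,\eta^2)$ errors, where $\eta^2\ge1/n$. Let $\mathcal P$ consist of the laws with $X_0=0$, no drift, and constant nonrandom $S_t=\Sigma$ with diagonal entries at most $1$. Take $M=\lfloor\sqrt n/(2\eta)\rfloor$. If $M\ge3$, Conditions 1–3 hold. Put $\delta_0=\sqrt{(\log p)/M}$.

**Theorem 3.** *There is a universal $p_0$ such that the following hold when $p\ge p_0$ and $\log p\le M\le p$.*

*(a) Let $\delta_0^{4/3}\le r\le1$. For any estimator $\check R(\cdot)$ of the risk function, there is a law in $\mathcal P$ under which, with probability at least $1/2$,*
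$$\sup\{|\check R(w)-R(w)|:\ w\in\mathcal C_1,\ R(w)\le r\}\ge\kappa\,r^{1/4}\delta_0 .$$

*(b) Let $c\ge1$ and $0\le\rho\le1$. For any data-based portfolio $\check w$ with $\check w^T\mathbf 1=1$, there is a law in $\mathcal P$ with $R_c\le\rho$ under which, with probability at least $1/2$,*
$$R(\check w)-R_c\ge\kappa\min\Big\{1,\ c^{3/2}\rho^{1/4}\delta_0+c^2\delta_0^{4/3}\Big\}.\tag{6}$$

Part (a) matches the first term of (5), and at $r=\delta_0^{4/3}$ it matches the second. Holding a single asset has excess risk at most $1$. Together with Theorem 2, this shows that (6) is the minimax rate, jointly in $c$, $\rho$, $p$, $n$ and $\eta$. In particular, the excess risk can be made to vanish uniformly if and only if $c^3(\log p)/M\to0$.

### 3.6 A closed-form version

We do not know how to compute $\hat\Sigma$ in polynomial time. If a bound on the oracle risk is available, a simple estimator loses only logarithmic factors. Let $\tilde\Sigma_J$ be the symmetric matrix of the quadratic form
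$$\tilde R_J(w)=Q(w,w^TA_J^2Y).$$

**Theorem 4.** *Assume Conditions 1–3 and $r=4^{-J}\ge\delta^{4/3}$. Put $\Delta'=C(J+1)^3r^{1/4}\delta$. With probability at least $1-e^{-x}$,*
$$|\tilde R_J(w)-R(w)|\le\Delta'\{\|w\|_1^2+R(w)/r\}\quad\text{for all }w .$$
*On this event, if $\Delta'\le r/2$ and $R_c\le c^2r$, every first-order stationary point $\tilde w$ of $\tilde R_J$ on $\mathcal C_c$ satisfies $R(\tilde w)-R_c\le16c^2\Delta'$.*

So $\tilde\Sigma_J$ needs no projection onto the positive semi-definite cone. The argument for stationary points follows an idea of Loh and Wainwright (2015).

### 3.7 Comparison with entrywise methods

For fixed $\eta$ and $M\asymp\sqrt n$, the guarantees compare as follows.

| Method | Bound on excess risk | The bound vanishes if |
|---|---|---|
| Fan, Li and Yu (2012) | $c^2n^{-1/6}\sqrt{\log p}$ | $c\ll n^{1/12}/(\log p)^{1/4}$ |
| Optimal entrywise rate and (1) | $c^2n^{-1/4}\sqrt{\log p}$ | $c\ll n^{1/8}/(\log p)^{1/4}$ |
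| Theorem 2 | $c^{3/2}R_c^{1/4}n^{-1/4}\sqrt{\log p}+c^2n^{-1/3}(\log p)^{2/3}$ | $c\ll n^{1/6}/(\log p)^{1/3}$ |

The improvement requires longer windows as well as a sharper analysis. The usual window, of length $n^{-1/2}$, corresponds to $J=0$. When prices are constant, $\hat R_0(e_1)$ still fluctuates on the scale $M^{-1/2}$ because of noise alone, whereas (5) gives $M^{-2/3}$ up to a logarithm.

## 4 Conclusion

Entrywise concentration understates how well high-frequency data determine portfolio risk. A single positive semi-definite matrix estimates the risk of every portfolio with an error that decreases as the fourth root of that risk, down to an unavoidable floor. For vast pools of assets this gives the minimax excess risk and the exact order of the admissible gross exposure. The results are theoretical, and the constants have not been optimized. It remains open whether a polynomial-time method attains (5).

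## Appendix. Conditions and Proofs

### A.1 Conditions

All processes are defined on a space with a filtration $(\mathcal F_t)$, for which $W$ is a Brownian motion.

**Condition 1.** The processes $\mu$ and $S$ are progressively measurable, with $|\mu_t^{(i)}|\le1$ and $S_{t,ii}\le1$.

**Condition 2.** The observation times are nonrandom, $M\ge3$, and each cell contains at least $\max\{1,M\eta^2\}$ distinct observation times of each asset.

**Condition 3.** Each error $\varepsilon_t^{(i)}$ is $\mathcal F_t$-measurable, and $E[\exp(\lambda\varepsilon_t^{(i)})\mid\mathcal F_s]\le\exp(\lambda^2\eta^2/2)$ for all $s<t$ and $\lambda\in\mathbb R$.

Random times that are independent of prices and noise are covered by conditioning. Simultaneous errors of different assets may be arbitrarily dependent.

### A.2 Lemmas

Write $L=x+\log\bar p\ge1$, so that $\delta^2=L/M$. Fix $J$ with $r:=4^{-J}\ge\delta^{4/3}$, and put
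$$\mathcal W=\{w:\|w\|_1\le1,\ R(w)\le r\},\qquad\Delta=r^{1/4}\delta .$$
The set $\mathcal W$ is random. For $0\le j,\ell\le J$ and any fixed $\kappa>0$,
$$h_jL\le r,\qquad\sqrt{h_jrL}=2^{(j-J)/2}\Delta,\qquad e^{-\kappa K_\ell}\le C4^\ell r.\tag{7}$$

A statement holds *with high probability* if, for any prescribed $C_0$, its constants can be chosen so that it fails with probability at most $e^{-C_0L}$. The exceptional events below never depend on $w$. Over all values of $J$ we use $O((J_*+1)^3)$ such statements, and $J_*+1\le\bar p\le e^L$. For a large universal $C_0$, they therefore hold together with probability at least $1-e^{-x}$.

**Two exponential bounds.** For a fixed vector $u$ and a progressively measurable $f$ with bounded paths,
$$\exp\Big\{\lambda\int_0^tf\,u^TS^{1/2}dW-\frac{\lambda^2}2\int_0^tf^2\,u^TSu\,ds\Big\}\quad\text{is a supermartingale.}\tag{8}$$
Let $\xi_k=Y_k-X_{v_k}$ for $0\le k<M$. It is $\mathcal F_{v_{k+1}}$-measurable, and
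$$E[\exp(\lambda u^T\xi_k)\mid\mathcal F_{v_k}]\le\exp\{(3\lambda^2+1)/M\},\qquad\|u\|_1\le1.\tag{9}$$
To see this, write $\xi_k^{(i)}=\int_{I_k}\phi\,dX^{(i)}+\bar\varepsilon$. Here $\phi$ is nonrandom with values in $[0,1]$, and $\bar\varepsilon$ averages at least $M\eta^2$ errors. By (8), Condition 3 and the Cauchy–Schwarz inequality, the martingale part and $\bar\varepsilon$ together contribute at most $e^{2\lambda^2/M}$. The drift contributes at most $e^{|\lambda|/M}$. This proves (9) for $u\in\mathcal E$, and convexity gives the general case.

**Sequences as processes.** Call a sequence *adapted* if $f_k$ is $\mathcal F_{v_{k+1}}$-measurable and $f_k=0$ for $k\le0$. We identify it with the predictable process $f(t)=f_{k-1}$, $t\in I_k$. The norms $\|\cdot\|_{L^q}$ are taken over $t\in[0,1]$, path by path. Let $(\nabla f)_k=f_k-f_{k-1}$. Delays do not increase these norms, and $(\nabla A_jf)_k=2^{-j}(f_k-f_{k-2^j})$. Hence, for $q=2,\infty$,
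$$\|G_jf\|_{L^q}\le2h_j^{1/2}\|f\|_{L^q},\qquad\|\nabla G_jf\|_{L^q}\le6\cdot2^{-j}h_j^{1/2}\|f\|_{L^q}.\tag{10}$$

Split $Y=U+V$, where $(U_k,V_k)=(X_{v_k},\xi_k)$ for $k\ge1$ and $(U_k,V_k)=(Y_0,0)$ for $k\le0$. For $j\ge1$ let $a^j=H_jU$ and $b^j=H_jV$, so that $d^j=a^j+b^j$. Let $a^0(t)=h_0^{-1/2}(X_t-U_{k-1})$ on $I_k$ for $k\ge1$, and $a^0=0$ on $I_0$. Finally, put
$$g'=(rh_J)^{-1/2}\nabla A_J^2Y,\qquad g''=(rh_J)^{-1/2}A_J^2V .$$

Lemmas 1 and 2 control time averages of these processes. Lemma 3, the main step, shows that clipping removes little from a portfolio of low risk. Lemma 4 turns such bounds into martingale bounds that are uniform in $w$.

**Lemma 1.** *Let $0\le j\le J$, $h=h_j$ and $t'=(t-3h)_+$. Put*
$$q_t(u)=h^{-1}\int_{t'}^tu^TS_su\,ds,\qquad\omega_t=h+2^{-j}1\{t\le3h\}.$$

*(i) Suppose that $g=a^j$ and $\lambda\in\mathbb R$, or that $j\ge1$, $g=d^j$ and $|\lambda|\le2^j$. For $\|u\|_1\le1$,*
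$$E[\exp\{\lambda u^Tg(t)-\lambda^2q_t(u)-6\lambda^2\omega_t\}\mid\mathcal F_{t'}]\le C .$$

*(ii) Let $f$ be a coordinate of $a^j$, $d^j$ or $2^jb^j$, or, when $j=J$, of $g'$ or $g''$. Then $E[e^{\lambda f(t)}\mid\mathcal F_{t'}]\le Ce^{C\lambda^2}$ for all $\lambda$.*

**Proof.** Each filter involved has length at most $2^{j+1}$. Those applied to $U$ are $h^{-1/2}$ times a difference of two averages. They are therefore $h^{-1/2}$ times a combination of increments of $U$ with weights in $[-1,1]$. Also $U_1-U_0=X_{v_1}-X_0-\xi_0$. So each process has, at time $t$, the form
$$g(t)=h^{-1/2}\int_{t'}^t\phi(s)\,dX_s+\sum_{k:\,I_k\subset(t',t]}\phi_k\xi_k,\tag{11}$$
with nonrandom scalar weights and $|\phi(s)|\le1$.

Let $\sigma^2=M^{-1}\sum_k\phi_k^2$. For $a^j$ only $\xi_0$ can occur, and $\sigma^2\le2^{-j}1\{t\le3h\}$. The filter $A_{j-1}-A_j$ has $2^j$ weights of absolute value $2^{-j}$, so for $d^j$ this bound increases by at most $4^{-j}$. For $2^jb^j$, $g'$ and $g''$, the same calculation gives $\sigma^2\le3$.

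The drift in $u^Tg(t)$ arising from the integral is at most $3\sqrt h$ in absolute value. By (8), (9) and the Cauchy–Schwarz inequality,
$$E[\exp\{\lambda u^Tg(t)-\lambda^2q_t(u)\}\mid\mathcal F_{t'}]\le e^{3|\lambda|\sqrt h+6\lambda^2\sigma^2+1/2}\le e^{1+6\lambda^2(h+\sigma^2)} .$$
This gives (i). Since $q_t(u)\le3$, it also gives (ii). ∎

**Lemma 2.** *Let $0<h\le1$. Let $F\ge0$ be progressively measurable with $E[e^{F_t}\mid\mathcal F_{(t-3h)_+}]\le1+\psi$ for all $t$. Then*
$$\Pr\Big\{\int_0^1F_t\,dt>4\psi+3hy\Big\}\le e^{-y}.$$
*Consequently, for each $K\ge0$, with high probability all coordinates $f$ in Lemma 1(ii) satisfy*
$$\|(|f|-K)_+\|_{L^2}^2\le C(e^{-\kappa K^2}+r).$$

**Proof.** Set $F_t=0$ for $t>1$. Then $(3h)^{-1}\int_0^1F$ is the average over $t\in(0,3h]$ of $\sum_{i\ge0}F_{t+3hi}$. Each sum has at most $4/(3h)$ terms with index in $[0,1]$. Jensen's inequality and successive conditioning give
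$$E\exp\Big\{(3h)^{-1}\int_0^1F\Big\}\le e^{4\psi/(3h)},$$
and Markov's inequality proves the first claim.

By Lemma 1(ii), $\Pr\{|f(t)|>y\mid\mathcal F_{t'}\}\le Ce^{-2\kappa y^2}$. Hence $F=\kappa(|f|-K)_+^2$ satisfies the hypothesis with $\psi=Ce^{-\kappa K^2}$. Take $y=CL$, apply a union bound over the coordinates, and use $h_jL\le r$. ∎

Let $\bar\theta$ be the mean of the entries of a list, and let $\beta_\ell=m_\ell-\alpha_\ell$ be the part removed at level $\ell$. For $\ell\ge1$ we have $|\beta_\ell|\le\tau_{\ell-1}\le8\tau_\ell$. Since $E_wm_0=w^Ty$ and $E_wm_\ell=E_w\alpha_{\ell-1}$,
$$w^Ty=\sum_{\ell=0}^jE_w\beta_\ell(\theta,y)+E_w\alpha_j(\theta,y),\qquad0\le j\le J.\tag{12}$$

**Lemma 3.** *Let $g=a^j$ and $0\le\ell\le J$, or let $g=d^j$ and $0\le\ell\le j$. With high probability, for all $w\in\mathcal W$,*
$$E_w\|\alpha_\ell(\theta,g)-\bar\theta^Tg\|_{L^1}\le C2^\ell r,\qquad E_w\|\beta_\ell(\theta,g)\|_{L^2}^2\le CK_\ell r .$$

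**Proof.** Put $s=4^\ell$ and $K=K_\ell$, so that $\sqrt s\,\tau_\ell=K$. We first bound
$$O_\ell=E_w\|(|\bar\theta^Tg|-\tau_\ell)_+\|_{L^1}.$$
For $\theta\in\mathcal E^s$ define
$$F_t^\theta=\big(\sqrt s\,|\bar\theta^Tg(t)|-s\,q_t(\bar\theta)-6s\omega_t-K/2\big)_+ .$$
Then
$$\sqrt s\,(|\bar\theta^Tg(t)|-\tau_\ell)_+\le F_t^\theta+6s\omega_t+(s\,q_t(\bar\theta)-K/2)_+ .$$
We show that each of the three terms, integrated over $t$ and averaged by $E_w$, is at most $Csr$.

For the first term, Lemma 1(i) with $\lambda=\pm\sqrt s$ shows that Lemma 2 applies with $\psi=Ce^{-K/2}$. Take $y=CsL$ and a union bound over the $(2p+1)^s$ lists. By (7), with high probability,
$$\max_\theta\int_0^1F_t^\theta\,dt\le C(e^{-K/2}+h_jsL)\le Csr .$$
For the second term, $\int_0^1\omega_t\,dt\le4h_j\le4r$.

The third term is bounded path by path. The function $q_t$ is a nonnegative quadratic form that is at most $3$ on $\mathcal E$. Let $Z=\{s\,q_t(\bar\theta-w)\}^{1/2}$. Then $E_wZ^2\le3$, and changing one entry of $\theta$ changes $Z$ by at most $2\sqrt{3/s}$. The bounded differences inequality (McDiarmid, 1989) states that a function of independent variables with coordinatewise oscillations $c_i$ exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum c_i^2)$. So $Z>\sqrt3+y$ has $E_w$-probability at most $e^{-y^2/6}$, and
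$$E_w(s\,q_t(\bar\theta)-K/2)_+\le2s\,q_t(w)+E_w(2Z^2-K/2)_+\le2s\,q_t(w)+Ce^{-\kappa K}.$$
Since $\int_0^1q_t(w)\,dt\le3R(w)\le3r$, the integral of the right side is at most $Csr$. We have proved $O_\ell\le C2^\ell r$, and the same argument applies at every lower level.

Let $N_\ell=E_w\|\alpha_\ell-\bar\theta^Tg\|_{L^1}$. Then $N_0=O_0$. For $\ell\ge1$, the triangle inequality gives $E_w\|m_\ell-\bar\theta^Tg\|_{L^1}\le N_{\ell-1}$. Both $T_\ell$ and $y\mapsto y-T_\ell(y)$ are 1-Lipschitz, so
$$\max\{N_\ell,\ E_w\|\beta_\ell\|_{L^1}\}\le N_{\ell-1}+O_\ell\le\sum_{i\le\ell}O_i\le C2^\ell r .$$
This proves the first claim. With $|\beta_\ell|\le8\tau_\ell$, it proves the second for $\ell\ge1$. For $\ell=0$, the second claim follows from (7) and Lemma 2 with $K=K_0$. ∎

Below, a stochastic integral involving $w$ means the corresponding finite linear combination of integrals that do not involve $w$. It is thus defined for all $w$ at once.

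**Lemma 4.** *Let $s\ge1$ be an integer and $K\ge1$ a constant. Let $f^\theta$, $\theta\in\mathcal E^s$, be progressively measurable processes with bounded paths. With high probability, the following hold for all $w\in\mathcal W$ such that $E_w\|f^\theta\|_{L^2}^2\le K^2r$.*

*(i) If the $f^\theta$ are adapted sequences, then $\big|\sum_{k=2}^{M-1}(E_wf_{k-1}^\theta)\,w^T\xi_k\big|\le CK\sqrt{srL}$.*

*(ii) If $s=1$, or if $|f^\theta|\le K/\sqrt s$ for all $\theta$, then $\big|\int_0^1(E_wf^\theta)\,w^TdX\big|\le CK\sqrt{rL}$.*

**Proof.** (i) By (9) and successive conditioning,
$$E\exp\Big\{\pm\lambda\sum_kf_{k-1}^\theta\xi_k^{(i)}-3\lambda^2\|f^\theta\|_{L^2}^2\Big\}\le e .$$
So for fixed $\lambda>0$, with high probability, for all $\theta$ and $i$,
$$\Big|\sum_kf_{k-1}^\theta\xi_k^{(i)}\Big|\le3\lambda\|f^\theta\|_{L^2}^2+CsL/\lambda .$$
Take $\lambda=K^{-1}\sqrt{sL/r}$, apply $E_w$, and use $\|w\|_1\le1$.

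(ii) By (8) and a union bound, for fixed $\lambda>0$, with high probability all pairs $\theta,\vartheta\in\mathcal E^s$ satisfy
$$\Big|\int_0^1f^\theta\,\bar\vartheta^TdX\Big|\le\frac\lambda2\int_0^1(f^\theta)^2\,\bar\vartheta^TS_t\bar\vartheta\,dt+\frac{CsL}\lambda+\|f^\theta\|_{L^2}.$$
The last term bounds the drift. Average over independent $\theta$ and $\vartheta$ under $E_w$. The average of the left side dominates the quantity to be bounded.

We have $E_w\bar\vartheta^TS_t\bar\vartheta\le w^TS_tw+1/s$. If $|f^\theta|\le K/\sqrt s$, the averaged integral on the right is therefore at most
$$K^2R(w)/s+E_w\|f^\theta\|_{L^2}^2/s\le2K^2r/s .$$
If $s=1$, the same bound follows from $\bar\vartheta^TS_t\bar\vartheta\le1$. Take $\lambda=sK^{-1}\sqrt{L/r}$. ∎

### A.3 Proof of Theorem 1

Steps 1–4 show that, with high probability, $|\hat R_J(w)-R(w)|\le C\Delta$ for all $w\in\mathcal W$. Step 5 transfers this bound to $\hat\Sigma$.

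**Step 1: an identity.** Let $z_t=w^TX_t-P_{k-1}$ for $t\in I_k$, $k\ge1$, and let $z=0$ on $I_0$. Itô's formula for $XX^T$ gives, for all $w$ simultaneously,
$$(w^TX_{v_{k+1}}-P_{k-1})^2-(w^TX_{v_k}-P_{k-1})^2=2\int_{I_k}z\,w^TdX+\int_{I_k}w^TS_tw\,dt .$$
Sum over $1\le k\le M-1$, and substitute $Y_k=X_{v_k}+\xi_k$ in (2). This yields
$$Q(w,P)-R(w)=2\sum_{k=2}^{M-1}(\nabla P)_{k-1}\,w^T\xi_k+2\int_0^1z\,w^TdX+B,\tag{13}$$
where
$$B=(w^TX_{v_1}-P_0)^2-(w^TX_1-P_{M-2})^2-\int_{I_0}w^TS_tw\,dt .$$

**Step 2: the end effects.** By (8) and (9), the coordinates of $X_{v_1}-Y_0$ and $X_1-Y_{M-2}$ have moment generating functions at most $Ce^{C\lambda^2/M}$. With high probability they are all at most $C\delta$ in absolute value. Moreover, $P_0=w^TY_0$ and
$$|P_{M-2}-w^TY_{M-2}|\le2\sum_{j=1}^Jh_j^{1/2}\tau_j\le C(J+1)^2/\sqrt M .$$
Since $\delta\le r^{3/4}$, we obtain
$$|B|\le C(J+1)^4\delta^2\le C(J+1)^42^{-J}\Delta\le C\Delta .$$

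**Step 3: the sum in (13).** By (3), (4) and (12),
$$\nabla P=\sqrt{rh_J}\;w^Tg'+\sum_{j=1}^J\sum_{\ell=0}^j\nabla G_j\,E_w\beta_\ell(\theta,d^j).$$
For the first term, apply Lemma 4(i) with $s=1$ and $f^\theta=\sqrt r\,\theta^Tg'$. Its hypothesis holds with a constant $K$, by the case $K=0$ of Lemma 2. The contribution is at most $C\sqrt{h_jrL}\,|_{j=J}=C\Delta$.

For the term $(j,\ell)$, apply Lemma 4(i) with
$$s=4^\ell,\qquad K=CK_\ell,\qquad f^\theta=2^jh_j^{-1/2}\nabla G_j\beta_\ell(\theta,d^j).$$
Its hypothesis holds by (10) and Lemma 3. By (7), these terms contribute at most
$$C\Delta\sum_{j=1}^J\sum_{\ell=0}^j2^{\ell-j}2^{(j-J)/2}K_\ell\le C\Delta\sum_{\ell=0}^J(J-\ell+1)^32^{(\ell-J)/2}\le C\Delta .$$

**Step 4: the integral in (13).** Applying (3) to $V$ gives
$$z=\sqrt{h_0}\,w^Ta^0-\sqrt{rh_J}\,w^Tg''+\sum_{j=1}^JG_j\big\{E_w\alpha_j(\theta,d^j)-w^Tb^j\big\}.\tag{14}$$
The term in $g''$ contributes at most $C\Delta$, by Lemma 2 and Lemma 4(ii) with $s=1$.

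For the first term, (12) gives
$$w^Ta^0=\sum_{\ell=0}^JE_w\beta_\ell(\theta,a^0)+E_w\alpha_J(\theta,a^0).$$
Lemma 4(ii) applies to $\beta_\ell$ with $s=4^\ell$ and $K=CK_\ell$, by Lemma 3 and the bound $|\beta_\ell|\le8K_\ell/\sqrt s$ for $\ell\ge1$. It applies to $\alpha_J$ with $s=4^J$ and $K=1$, because $|\alpha_J|\le\sqrt r$. The contribution is at most $C(J+1)^32^{-J/2}\Delta$.

For the $j$th summand in (14), let $T_j$ act coordinatewise and put
$$\tilde b=b^j-T_j(b^j),\qquad\gamma^\theta=\alpha_j(\theta,d^j)-\alpha_j(\theta,a^j)-\bar\theta^TT_j(b^j).$$
By (12),
$$E_w\alpha_j(\theta,d^j)-w^Tb^j=\sum_{\ell=j+1}^JE_w\beta_\ell(\theta,a^j)+E_w\alpha_J(\theta,a^j)+E_w\gamma^\theta-w^T\tilde b.\tag{15}$$
The terms in $\beta_\ell$ and $\alpha_J$ satisfy the hypotheses of Lemma 4(ii), exactly as for $a^0$.

Next, Lemma 2 applied to $2^jb^j$ with $K=K_j$, together with (7), gives
$$\max_i\|\tilde b^{(i)}\|_{L^2}^2\le C4^{-j}(e^{-\kappa K_j^2}+r)\le Cr .$$
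So Lemma 4(ii) applies to the last term of (15) with $s=1$ and a constant $K$.

Finally, $|\gamma^\theta|\le3\tau_j$ and $\gamma^\theta=\gamma_1^\theta+\bar\theta^T\tilde b$, where
$$\gamma_1^\theta=\{\alpha_j(\theta,d^j)-\bar\theta^Td^j\}-\{\alpha_j(\theta,a^j)-\bar\theta^Ta^j\}.$$
From $(\gamma^\theta)^2\le3\tau_j|\gamma_1^\theta|+\frac12(\gamma^\theta)^2+\frac12(\bar\theta^T\tilde b)^2$ and Lemma 3, we get
$$E_w\|\gamma^\theta\|_{L^2}^2\le C\tau_j2^jr+Cr\le CK_jr .$$
So Lemma 4(ii) applies to $\gamma^\theta$ with $s=4^j$ and $K=CK_j$.

By (10), applying $h_j^{-1/2}G_j$ to any of these families at most doubles $K$. The $j$th summand therefore contributes at most $C\sqrt{h_jrL}\sum_{\ell=j}^JK_\ell$. Altogether,
$$\Big|\int_0^1z\,w^TdX\Big|\le C\Delta\sum_{j=0}^J(J-j+1)^32^{(j-J)/2}\le C\Delta .$$

**Step 5: the matrix estimator.** Work on the event, of probability at least $1-e^{-x}$, on which Steps 1–4 hold for every $J$ with $r_J\ge\delta^{4/3}$.

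Consider the minimum in the definition of $D(\Sigma)$. It is zero if $R(w)>r_J$. It is at most $r_J\le r_J^{1/4}\delta$ if $r_J<\delta^{4/3}$. In the remaining case it is at most $Cr_J^{1/4}\delta$. Hence
$$D(\hat\Sigma)\le D(\Sigma)\le\bar\delta:=C_1\delta$$
for a universal $C_1\ge1$.

Both sides of (5) are homogeneous of degree two, so assume $\|w\|_1=1/2$. Put
$$m=\max\{R(w),\hat R(w)\},\qquad\zeta=|\hat R(w)-R(w)|.$$
Both are at most $1/4$, so (5) is immediate if $\bar\delta\ge1/3$. Otherwise, take the largest $J\le J_*$ such that
$$r_J\ge\max\{2m,(3\bar\delta)^{4/3}\}.$$
It exists because $r_0=1$. For both $\Gamma=\Sigma$ and $\Gamma=\hat\Sigma$, we have $r_J-w^T\Gamma w\ge r_J/2>\bar\delta r_J^{1/4}$. The bound $D(\Gamma)\le\bar\delta$ then forces $|\hat R_J(w)-w^T\Gamma w|\le\bar\delta r_J^{1/4}$. Thus $\zeta\le2\bar\delta r_J^{1/4}$.

The choice of $J$ and the bound $r_{J_*}\le4M^{-2/3}\le4\delta^{4/3}$ give $r_J\le C(m+\delta^{4/3})$. Since $m\le R(w)+\zeta$,
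$$\zeta\le C\delta\{R(w)^{1/4}+\zeta^{1/4}+\delta^{1/3}\}.$$
Young's inequality $a\zeta^{1/4}\le\zeta/4+3a^{4/3}/4$ absorbs the middle term, and (5) follows. ∎

### A.4 Proof of Theorem 2

Let $\zeta=R(\hat w_{opt})-R_c\ge0$. Since $\hat R(\hat w_{opt})\le\hat R(w_{opt})$, applying (5) to both portfolios gives
$$\zeta\le Cc^{3/2}\delta\,(R_c^{1/4}+\zeta^{1/4})+Cc^2\delta^{4/3}.$$
Young's inequality gives the first bound. By (5), the right side of this display also bounds $|R(\hat w_{opt})-\hat R(\hat w_{opt})|$. Young's inequality and the first bound then give the second. The third follows from the triangle inequality. ∎

### A.5 Proof of Theorem 3

For $0\le r\le1$ put
$$\psi=\max\{r^{1/4}\delta_0,\ \delta_0^{4/3}\}\le1,\qquad s=\lceil32/\psi\rceil .$$
Then $s\le33/\psi\le33p^{2/3}$.

**A packing.** Among $p-2$ coordinates, form $s$ disjoint groups of size $q=\lfloor(p-2)/s\rfloor$. Consider the $q^s$ vectors that put mass $1/s$ on one coordinate of each group. At most $2^sq^{s/2}$ of them agree with a given one in more than $s/2$ groups. Greedy selection therefore gives a set $\mathcal N$ of at least $(q/4)^{s/2}$ vectors such that
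$$1/s\le\|\nu-\nu'\|_2^2\le2/s\qquad\text{for distinct }\nu,\nu'\in\mathcal N .$$
For $p\ge p_0$ we have $q/4\ge p^{1/4}$, so $\log|\mathcal N|\ge(s/8)\log p$.

**The markets.** Let $a\ge1/2$. Let $F,F',Z_1,\dots,Z_{p-2}$ be independent standard Brownian motions. For $\nu\in\mathcal N$ define
$$X^{(1)}=\tfrac12\{(1-1/a)F-\nu^TZ+\sqrt r\,F'\},\qquad X^{(i+1)}=\tfrac12(F+Z_i)\ \ (i\le p-2),\qquad X^{(p)}=\tfrac12F .$$
These laws belong to $\mathcal P$. For $w=(w_1,u,w_p)$ with $w^T\mathbf 1=1$,
$$4R(w)=(1-w_1/a)^2+rw_1^2+\|u-w_1\nu\|_2^2.\tag{16}$$

**The information bound.** Let $\nu$ be uniform on $\mathcal N$. Reveal $F$, $Z$ and the errors of assets $2,\dots,p$, all of which are independent of $\nu$. What remains of the data is the vector $y$ of observations of asset 1, with the term in $F$ subtracted.

Let $\Omega=(\min(k,l)/n)_{k,l\le n}$. Given $\nu$ and the revealed variables, $y$ is Gaussian with covariance $r\Omega/4+\eta^2I$. Unconditionally it is Gaussian with covariance $(r+1/s)\Omega/4+\eta^2I$. The eigenvalues of $\Omega$ are
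$$\lambda_l=\Big\{4n\sin^2\frac{(2l-1)\pi}{4n+2}\Big\}^{-1}\le\frac{9n}{4l^2},\qquad1\le l\le n .$$
Put $\Lambda=3\sqrt n/(4\eta)\le9M/4$. Since conditioning reduces entropy, the mutual information $\mathcal I$ between $\nu$ and the data satisfies
$$\mathcal I\le\frac12\sum_{l=1}^n\log\frac{(r+1/s)\lambda_l+4\eta^2}{r\lambda_l+4\eta^2}\le\frac12\int_r^{r+1/s}\sum_{l\ge1}\frac{dv}{v+l^2/\Lambda^2}\le\frac{\pi\Lambda}2\big(\sqrt{r+1/s}-\sqrt r\big)\le\frac{4M}{s\sqrt{r+1/s}} .$$
Consequently,
$$\frac{\mathcal I}{\log|\mathcal N|}\le\frac{32}{\delta_0^2s^2\sqrt{r+1/s}}\le\frac14 .$$
Indeed, the denominator is at least $32^2$ if $\psi=r^{1/4}\delta_0$, and at least $32^{3/2}$ if $\psi=\delta_0^{4/3}$. By Fano's inequality, every rule for identifying $\nu$ has average error probability at least
$$1-\frac{\mathcal I+\log2}{\log|\mathcal N|}\ge\frac12 .$$

**Part (a).** Here $\psi=r^{1/4}\delta_0\le r$. Take $a=1/2$ and $w(\nu')=\frac12(1,\nu',0)\in\mathcal C_1$. Under the law indexed by $\nu$, (16) gives
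$$R(w(\nu'))=(r+\|\nu-\nu'\|_2^2)/16\le r .$$
If $\check R$ has error below $1/(32s)$ at all these portfolios, then minimizing $\check R(w(\nu'))$ over $\mathcal N$ identifies $\nu$. So for some $\nu$, the error is at least $1/(32s)\ge\kappa\psi$ with probability at least $1/2$.

**Part (b).** Take $a=(c+1)/4$ and $r=\rho/c^2$, so that $ra^2\le\rho/4$. The expression (16) is minimized at $(w_1^*,w_1^*\nu,1-2w_1^*)$, where
$$w_1^*=a/(1+ra^2)\in[4a/5,a].$$
This portfolio has gross exposure $\max\{1,4w_1^*-1\}\le c$ and risk at most $ra^2/4\le\rho$. Hence $R_c\le\rho$ and
$$4\{R(w)-R_c\}=(a^{-2}+r)(w_1-w_1^*)^2+\|u-w_1\nu\|_2^2 .$$
Suppose this quantity, evaluated at $\check w$, is below $\min\{0.09,\ a^2/(16s)\}$. Then $\check w_1\ge a/2$ and $\|\check u/\check w_1-\nu\|_2^2<1/(4s)$. The element of $\mathcal N$ nearest to $\check u/\check w_1$ is then $\nu$. For some $\nu$, this happens with probability at most $1/2$. Since
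$$a^2/s\ge\kappa c^2\psi=\kappa\max\{c^{3/2}\rho^{1/4}\delta_0,\ c^2\delta_0^{4/3}\},$$
(6) follows. ∎

### A.6 Proof of Theorem 4

Use (13) with $P=w^TA_J^2Y$ and $w\in\mathcal W$. Now $\nabla P=\sqrt{rh_J}\,w^Tg'$, and Step 3 bounds the sum in (13) by $C\Delta$. In place of (14) we have
$$z=\sqrt{h_0}\,w^Ta^0-\sqrt{rh_J}\,w^Tg''+\sum_{j=1}^JG_j\,w^Ta^j .$$
Treat each $a^j$ as $a^0$ was treated in Step 4, using (10). This bounds the integral by $C(J+1)^3\Delta$.

The vector $h_J^{-1/2}\{X_1-(A_J^2Y)_{M-2}\}$ has the form (11) with $t=1$, $j=J$ and $\sigma^2\le2$. Its coordinates are therefore at most $C\sqrt L$ in absolute value with high probability. Together with the bound on $X_{v_1}-Y_0$ from Step 2, this gives $|B|\le Ch_JL\le C\Delta$.

Thus $|\tilde R_J-R|\le\Delta'$ on $\mathcal W$. Dividing a general $w\ne0$ by $\max\{\|w\|_1,\sqrt{R(w)/r}\}$ proves the first claim.

Stationarity means $\tilde w^T\tilde\Sigma_J(w-\tilde w)\ge0$ for all $w\in\mathcal C_c$. Therefore
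$$\tilde R_J(w_{opt})\ge\tilde R_J(\tilde w)+\tilde R_J(w_{opt}-\tilde w)\ge\tilde R_J(\tilde w)-4c^2\Delta',$$
where the last step uses the first claim and $\Delta'\le r$. Applying the first claim to $w_{opt}$ and $\tilde w$ gives
$$(1-\Delta'/r)\{R(\tilde w)-R_c\}\le2\Delta'R_c/r+6c^2\Delta'\le8c^2\Delta' .$$
Since $\Delta'\le r/2$, the second claim follows. ∎
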